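# Sparsity-Aware Moment-Assisted Spectral Embedding and Manifold Recovery up to the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that an unknown nonlinear family of sparse signals can be learned at a polynomial rate, and in polynomial time, even when the noise level $\sigma$ of one coordinate far exceeds the norm of the whole signal. We require that polynomials of a fixed degree $t$ approximate Lipschitz functions on the signal set. This fails for manifolds inside a fixed finite-dimensional subspace. It holds for images with a moving edge, and it holds with $t=1$ after an arbitrarily small random perturbation of a sparse manifold. We screen coordinates by energy and then build approximate multiplication operators from moments of order at most $2t+1$. These operators recover the clean kernel spectrum, its eigenfunctions, and the signal distribution in Wasserstein distance. For $\sigma\ge1$ and dimension $p\to\infty$, consistent recovery is possible if and only if $n\gg\sigma^{4t+2}+\sigma^4\log p$. In particular, the $\sigma^6$ law of multi-reference alignment extends to manifolds with no group structure.

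## 1 Introduction

Kernel spectral embedding summarizes a high-dimensional data set by the leading eigenfunctions of an integral operator. The operator of interest is that of the clean signals, but usually only noisy measurements are available. We consider the model
$$\mathbf x_i=\mathbf s_i+\mathbf z_i\in\mathbb R^p,\qquad 1\le i\le n.\tag{1.1}$$
The signals are i.i.d. from an unknown law $\mu$ on a low-dimensional subset of the unit ball, and the noise has covariance $\sigma^2\mathbf I_p$.

Hu, Ding and Kang [1] showed that sparsity in a wavelet basis greatly increases the tolerable noise. They keep the coordinates of largest energy and embed the projected data. Their analysis assumes that the signals span a space of fixed dimension, and it gives consistency when $\sigma$ decays polynomially in $n$.

The imaging problems that motivate [1] need not satisfy either condition. In low-dose microscopy, a single observation may say almost nothing about its signal. Also, the large wavelet coefficients of an image lie along its edges. When an edge moves, the support moves with it, and the family has infinite-dimensional span [2].

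We ask how much noise can be tolerated in this setting, and find that moving supports make the problem much easier. Section 1.1 discusses earlier work and Section 1.2 describes the results.

### 1.1 Some Related Works

Kernel matrices of noisy high-dimensional data are analyzed in [3, 4, 5]. The screening step of [1] goes back to sparse PCA [6], and local averaging on noisy manifolds is studied in [7]. In these approaches to manifold recovery, each observation has to locate its own signal.

When $\sigma$ does not vanish, the task is a deconvolution problem. Under Gaussian noise, the attainable rates are logarithmic for densities of finite smoothness [8], for Wasserstein loss [9] and for manifolds [10]. Manifold fitting in large noise is treated in [11]. Faster rates are known under strong regularity of a Lebesgue density [12, 13], which excludes laws on manifolds.

Sample sizes polynomial in $\sigma$ are known for finite mixtures and for orbits of a known group. Three moments determine a mixture with linearly independent means [14], and $2t+1$ moments determine a mixture of $t+1$ points on a line [15]. Generic multi-reference alignment needs order $\sigma^6$ samples [16]; see [17, 18] for extensions. For continuous latent variables, the closest idea is that of Hu and Schennach [19]. They prove identification from three measurements by diagonalizing operators under injectivity conditions. We know of no earlier polynomial rate for the signal law on an unknown, nonparametric continuous family under fixed or growing Gaussian noise.

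Several of our tools are borrowed. Multiplication operators built from moments are classical [20, 21]. The comparison of unitary flows is a standard Galerkin argument [22], and random Fourier features come from [23]. Our sampler is a sequence of Gaussian quantum measurements [24], and its ideal form is a version of stochastic localization [25]. The lower bounds use moment matching as in [15] and a duality argument of Douglas [26].

### 1.2 An Overview of Main Results and Contributions

Consider the step signals $\mathbf 1_{[\xi,1]}$. Every smooth function of the position $\xi$ is an affine function of the signal, because
$$G(\xi)=G(1)-\langle G',\mathbf 1_{[\xi,1]}\rangle .$$
Affine functions are therefore dense in $L^2(\mu)$. Second moments give their inner products. Third moments describe multiplication by each coordinate, and the joint spectral measure of these multiplication operators is $\mu$. This reasoning does not use the form of the family, and we make it stable and algorithmic.

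Suppose that polynomials of degree $t$ approximate Lipschitz functions, in the sense of Assumption 3.3. We prove the following.

1. The characteristic function of $\mu$ can be estimated with an error that grows polynomially in the frequency (Proposition 3.6). Classical deconvolution pays a factor $e^{\sigma^2\|\mathbf v\|^2/2}$ at frequency $\mathbf v$.
2. A polynomial-time algorithm generates new clean signals with polynomially small Wasserstein error (Theorem 3.7). The clean eigenvalues and eigenfunctions also converge polynomially (Theorem 3.9).
3. The condition $n\gg\sigma^{4t+2}+\sigma^4\log p$ is necessary and sufficient (Corollary 3.12). Moreover, if no fixed degree gives a dense set of polynomials, then no sample size polynomial in $\sigma$ suffices (Theorem 3.11(c)).

For $t=1$ and $p$ polynomial in $n$, the noise level may be as large as $o(n^{1/6})$. The threshold is sharp. We do not determine the optimal exponents of the rates.

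### 1.3 Organization and Notations

Section 2 gives the algorithms, Section 3 states the results, and Appendix A contains the proofs. We report no numerical experiments.

**Conventions.** Constants $c,C>0$ depend only on the fixed parameters $t,q,\theta,d,\Lambda$ and the bandwidth $\mathsf h$. The norm $\|\cdot\|$ is the Euclidean, $L^2(\mu)$ or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Inner products are conjugate-linear in the first argument. We write $\mathbf s_{\mathcal I}$ for the restriction of $\mathbf s$ to the coordinates in $\mathcal I$, $\nabla^2$ for the Laplacian, and $W_1$ for the Wasserstein distance.

## 2 Methodology

All vectors are written in the prescribed orthonormal basis. In $(1,\mathbf s)$, the leading entry has index $0$. A tensor $\mathbf w$ of order $t$ defines the polynomial
$$P_{\mathbf w}(\mathbf s)=\mathbf w^\top(1,\mathbf s)^{\otimes t}.$$
Let $\mathbf e_0$ be the coordinate tensor with $P_{\mathbf e_0}\equiv1$.

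### 2.1 Sparse Projection and Moment Matrices

We start with energy screening, as in [1, 6]. We then use the retained coordinates only through their moments.

> **Algorithm 1: Approximate multiplication operators**
>
> **Inputs:** The observations, a degree $t$, a dimension $K$ and a ridge parameter $\lambda$.
>
> **Step one:** Let $E_j$ be the average of $x_{ij}^2$ over $i\le n/2$. Let $\mathcal I$ index the $K$ largest $E_j$, and put $\hat\sigma^2=\min_jE_j$.
>
> **Step two:** Each entry of $\mathbf M=\mathbb E(1,\mathbf s_{\mathcal I})^{\otimes(2t+1)}$ equals $\mathbb EP(\mathbf s)$ for a monomial $P$. Estimate it by the average of $(e^{-\hat\sigma^2\nabla^2/2}P)(\mathbf x_i)$ over $i>n/2$. Call the resulting tensor $\widehat{\mathbf M}$. Fix one index at $j\in\{0\}\cup\mathcal I$ and split the others evenly to obtain a symmetric matrix $\widehat{\mathbf M}_j$ of size $(K+1)^t$.
>
> **Step three:** Set
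> $$\mathbf W=(\widehat{\mathbf M}_0+2\lambda\mathbf I)^{-1/2},\qquad \mathbf A_j=\mathbf W\widehat{\mathbf M}_j\mathbf W,\qquad \mathbf e=(1+2\lambda)^{-1/2}\mathbf W^{-1}\mathbf e_0 .$$
>
> **Output:** $\mathcal I$, $\mathbf W$, the matrices $\{\mathbf A_j\}_{j\in\mathcal I}$ and the unit vector $\mathbf e$.

If $\widehat{\mathbf M}_0+2\lambda\mathbf I$ is not positive definite, all later outputs are set to zero. For $\mathbf v\in\mathbb R^{\mathcal I}$, write $\mathbf A(\mathbf v)=\sum_jv_j\mathbf A_j$. This matrix represents multiplication by $\langle\mathbf v,\mathbf s_{\mathcal I}\rangle$, and $\mathbf e$ represents the constant function.

### 2.2 Spectral Embedding after Projection

Draw $\mathbf v_1,\dots,\mathbf v_n$ independently from $\mathcal N(0,(2/\mathsf h)\mathbf I_K)$ and form
$$\widehat{\mathbf K}=\operatorname{Re}\frac1n\sum_{l=1}^ne^{\mathrm i\mathbf A(\mathbf v_l)}\mathbf e\mathbf e^\top e^{-\mathrm i\mathbf A(\mathbf v_l)}.\tag{2.1}$$
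Let $\hat\gamma_1\ge\hat\gamma_2\ge\cdots$ be its eigenvalues, continued by zeros, and let $\mathbf u_i$ be the unit eigenvectors. The $i$th embedding function is the polynomial $\hat\phi_i(\mathbf s)=P_{\mathbf W\mathbf u_i}(\mathbf s_{\mathcal I})$. We put $\hat\phi_i=0$ for $i>(K+1)^t$.

### 2.3 Downstream analysis

Other manifold learning methods can be applied to synthetic clean data, which the next algorithm supplies.

> **Algorithm 2: Generation of a clean signal**
>
> **Inputs:** The output of Algorithm 1, a resolution $\rho$ and a number of rounds $L$.
>
> **Step one:** Start with $\mathbf a=\mathbf e$. For $l=1,\dots,L$:
> - Draw $\mathbf g_l\sim\mathcal N(0,\mathbf I_K)$ and diagonalize $\mathbf A(\mathbf g_l)$ in an orthonormal basis.
> - Choose a basis vector $\mathbf u$ with probability $\langle\mathbf u,\mathbf a\rangle^2$. Let $y_l$ be its eigenvalue plus independent $\mathcal N(0,\rho^2)$ noise.
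> - Replace $\mathbf a$ by $\exp\{-(y_l-\mathbf A(\mathbf g_l))^2/(4\rho^2)\}\mathbf a$, normalized to unit length.
>
> **Step two:** Form $(\mathbf a^\top\mathbf A_j\mathbf a)_{j\in\mathcal I}$, put zeros outside $\mathcal I$, and project onto the unit ball.
>
> **Output:** The resulting vector. Its law given the data is denoted by $\hat\mu$.

## 3 Main Results

### 3.1 Notations and assumptions

Fix an integer $t\ge1$ and constants $q\in(0,2)$, $\theta\in(0,1/2]$ and $d,\Lambda\ge1$. Let $p\ge2$.

**Assumption 3.1.** The support $\mathcal S$ of $\mu$ lies in the unit ball. For each $\eta\in(0,1]$, it contains an $\eta$-net of at most $\Lambda\eta^{-d}$ points. The noise vectors are i.i.d. and independent of the signals. Their coordinates have sub-Gaussian norm at most $\Lambda\sigma$, and their mixed moments up to order $2t+1$ equal those of $\mathcal N(0,\sigma^2\mathbf I_p)$.

For $t=1$, this covers i.i.d. noise vectors of the kind used in [1] when their entries have zero third moment. We assume no smoothness, reach or density.

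**Assumption 3.2.** The energies $\kappa_j=\mathbb Es_j^2$, sorted in decreasing order, satisfy $\sum_{j>k}\kappa_{(j)}\le\Lambda k^{1-2/q}$ for all integers $k\ge1$.

This is the energy decay that results from the weak-$\ell_q$ condition of [1]. The next assumption replaces their fixed-dimensional span.

**Assumption 3.3.** For every $1$-Lipschitz $f:\mathbb R^p\to[-1,1]$ and every $\lambda\in[p^{1-2/q},1]$, there is a tensor $\mathbf w$ of order $t$ with
$$\|f-P_{\mathbf w}\|_{L^2(\mu)}^2+\lambda\|\mathbf w\|^2\le\Lambda\lambda^{2\theta}.$$

The lower limit on $\lambda$ accounts for the finite resolution of $p$ coordinates. The algorithms do not know the approximating polynomials. Let $\mathcal P$ be the class of signal laws satisfying these three assumptions.

**Proposition 3.4 (Examples).** *In each model below, let the parameter $\xi$ have an arbitrary law. Scale the signal by a constant so that it lies in the unit ball, and keep its first $p$ coefficients, using the Haar basis in (a) and (b). The resulting law belongs to $\mathcal P$, with parameters independent of $p$ and of the law of $\xi$.*

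*(a) Moving edge. For $\xi\in[1/4,3/4]^m$, let*
$$F_\xi(x_1,x_2)=a(\xi)\mathbf 1\{x_2\ge H_\xi(x_1)\}+b_\xi(x_1,x_2),\qquad (x_1,x_2)\in[0,1]^2.$$
*Here $a,H,b$ are bounded and Lipschitz in all arguments, $|a|$ is bounded away from zero, and $H_\xi(x^{(l)})=\xi_l$ at fixed points $x^{(1)},\dots,x^{(m)}\in(0,1)$. One may take $q=4/3$ and $t=2m$. If $b_\xi$ does not depend on $\xi$, one may take $t=m$.*

*(b) Shifted template. Let $F_\xi=F(\cdot-\xi)$ on the torus $\mathbb T^m$. Suppose that $\|F_\xi-F\|_{L^2}\le C|\xi|^\alpha$ and $|\widehat F(k)|\ge c(1+|k|)^{-\beta}$, where $0<\alpha\le1$ and $\beta>0$. One may take $t=1$.*

*(c) Perturbed manifold. Let $F:\mathbb T^m\to\ell^2$ be Lipschitz, with $\mathbb EF_j(\xi)^2\le Cj^{-2/q}$. For $\varepsilon\in(0,1]$, put*
$$\widetilde F_j(\xi)=F_j(\xi)+\varepsilon j^{-1/q}\cos(\langle k_j,\xi\rangle+\varphi_j).$$
*The phases $\varphi_j$ are uniform, $\mathbb P(k_j=k)\propto(1+|k|)^{-m-3}$ on $\mathbb Z^m$, and all are independent and drawn once. With probability at least $1-\eta$, one may take $t=1$ and $\theta=q/(6m+14)$. The constant $\Lambda$ depends only on $\varepsilon,\eta,m,q$ and the bounds on $F$.*

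**Remark 3.5.** The functions $a,H,b,F,\widetilde F$ are all unknown to the algorithms. Part (c) applies to the model of [1]. There the signal is a linear image of a bounded parameter, and the sorted row norms of the linear map are $O(j^{-1/q})$. Restrict this map to a cube and extend it periodically by reflection.

Let $\bar\sigma\ge\max(1,\sigma)$ be a known bound, and define
$$\delta_n=\frac{\bar\sigma^{2t+1}}{\sqrt n}+\bar\sigma^2\sqrt{\frac{\log p}{n}}+p^{-2/q}.$$
In Sections 3.2 and 3.3, we suppose that Assumptions 3.1–3.3 hold and that $\delta_n\le1$. We set
$$K=\lfloor\delta_n^{-q/(2+tq)}\rfloor,\qquad\lambda=K^{1-2/q},\qquad\ell=\log(e/\lambda),\qquad\psi_n=\lambda^\theta\asymp\delta_n^{\theta(2-q)/(2+tq)}.\tag{3.1}$$
In Algorithm 2, we use $\rho=\ell\psi_n^{1/3}$ and $L=\lceil(4d+2)\ell\rceil$. Since $K\le p$ and $K^t\le\sqrt n$, all the algorithms run in polynomial time.

### 3.2 Recovery of the Signal Distribution and Pairwise Distances

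We begin with the characteristic function.

**Proposition 3.6.** *With probability at least $1-C\lambda$, simultaneously for all $\mathbf v\in\mathbb R^{\mathcal I}$,*
$$\Big|\mathbf e^\top e^{\mathrm i\mathbf A(\mathbf v)}\mathbf e-\int e^{\mathrm i\langle\mathbf v,\mathbf s_{\mathcal I}\rangle}\mu(\mathrm d\mathbf s)\Big|\le C(1+\|\mathbf v\|)^4\psi_n^2 .$$

**Theorem 3.7 (Deconvolution at a polynomial rate).** *The output of Algorithm 2 satisfies*
$$\mathbb E\,W_1(\hat\mu,\mu)\le C\ell\,\psi_n^{1/3}.$$

**Remark 3.8.** If $p$ is a positive power of $n$ and $\bar\sigma^{4t+2}\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, the bound decays polynomially in $n$. It has two geometric consequences.

First, a synthetic sample can be coupled with an i.i.d. clean sample so that each squared pairwise distance has mean error at most $8W_1(\hat\mu,\mu)$.

Second, suppose that $\mu(B(\mathbf s,r))\ge c_0r^d$ for all $\mathbf s\in\mathcal S$ and that $W_1(\hat\mu,\mu)<c_0r^{d+1}/2$. Then the set $\{\mathbf x:\hat\mu(B(\mathbf x,2r))\ge c_0r^d/2\}$ contains $\mathcal S$ and lies within $3r$ of it. Otherwise, mass $c_0r^d/2$ would have to move a distance $r$. Under this lower mass bound, the manifold is thus recovered at a polynomial Hausdorff rate.

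These statements concern the population geometry. For large $\sigma$, the individual $\mathbf s_i$ cannot be recovered even when $\mu$ is known.

### 3.3 Convergence of Spectral Embedding

Let $\mathcal K$ be the integral operator on $L^2(\mu)$ with kernel $\exp(-\|\mathbf s-\mathbf s'\|^2/\mathsf h)$. Denote its eigenvalues by $\gamma_1\ge\gamma_2\ge\cdots$, continued by zeros, and its orthonormal eigenfunctions by $\phi_i$. Put $g_i=\inf_{j\ne i}|\gamma_i-\gamma_j|$.

**Theorem 3.9 (Spectral convergence).** *We have*
$$\mathbb E\sup_i|\hat\gamma_i-\gamma_i|\le C\ell^2\psi_n^2 .$$
*Moreover, for each $i$ with $g_i>0$,*
$$\mathbb E\min\big\{1,\ \|\hat\phi_i-\phi_i\|_{L^2(\mu)},\ \|\hat\phi_i+\phi_i\|_{L^2(\mu)}\big\}\le C\ell\psi_n/g_i .$$

**Remark 3.10.** The operator $\mathcal K$ is also the target in [1, 5], where the error bounds vanish only if $\sigma\to0$. Our signal class does not contain that of [1]. Theorem 3.11(c) shows that no class containing it can be learned at polynomially growing noise.

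### 3.4 Optimality of the Noise Threshold

Now let the noise be Gaussian with known $\sigma\ge1$. Let $\mathcal R_W$ and $\mathcal R_\gamma$ be the minimax risks over $\mathcal P$ for the losses $W_1(\hat\mu,\mu)$ and $\sup_i|\hat\gamma_i-\gamma_i|$. Assume that $\Lambda$ exceeds a constant depending on $t$.

**Theorem 3.11 (Lower bounds).**

*(a) Both $\mathcal R_W$ and $\mathcal R_\gamma$ are at least*
$$c\min\Big\{1,\ \frac{\sigma^{2t+1}}{\sqrt n}+\sigma^2\sqrt{\frac{\log p}{n}}\Big\}.$$

*(b) If $t=1$, $\theta<1/2$ and $\sigma^6\le n\le c\sigma^8$, then $\mathcal R_\gamma\ge c(\sigma^3/\sqrt n)^{2\theta}$.*

*(c) Let $\mu$ be any law on the unit ball of $\ell^2$ for which polynomials of degree at most $t$ are not dense in $L^1(\mu)$. Then there is a law $\nu\ne\mu$ with $1/2\le\mathrm d\nu/\mathrm d\mu\le3/2$ and the following property. For all $n,p$ and $\sigma\ge1$, the laws of $n$ noisy observations of the first $p$ coordinates under $\mu$ and $\nu$ are within $C\sqrt n\,\sigma^{-t-1}$ in total variation.*

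Part (a), together with Theorems 3.7 and 3.9, gives the threshold.

**Corollary 3.12.** *Let $p\to\infty$. Each of $\mathcal R_W$ and $\mathcal R_\gamma$ tends to zero if and only if*
$$\frac{n}{\sigma^{4t+2}+\sigma^4\log p}\to\infty .$$
*In that case, consistency is achieved in polynomial time.*

**Remark 3.13.** For $t=1$, the eigenvalue exponent in Theorem 3.9 is $(2-q)/(2+q)$ times that in (b), so their ratio tends to one as $q\to0$.

Part (c) shows that a qualitative form of Assumption 3.3 is necessary. On a manifold of positive dimension with finite-dimensional span, it applies for every $t$. Densities on such a manifold cannot be learned with any number of samples polynomial in $\sigma$. After the perturbation in Proposition 3.4(c), $n\gg\sigma^6+\sigma^4\log p$ suffices.

## References

[1] Y. Hu, X. Ding and J. Kang. Adaptive sparsity-aware projection-assisted spectral embedding for high-dimensional noisy data with nonlinear structures. arXiv:2611.21525, 2026.

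[2] D. Donoho and C. Grimes. Image manifolds which are isometric to Euclidean space. *J. Math. Imaging Vision*, 2005.

[3] N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.*, 2010.

[4] X. Ding and H.-T. Wu. Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. *IEEE Trans. Inform. Theory*, 2023.

[5] X. Ding and R. Ma. Learning low-dimensional nonlinear structures from high-dimensional noisy data: an integral operator approach. *Ann. Statist.*, 2023.

[6] I. Johnstone and A. Lu. On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.*, 2009.

[7] Y. Shen, S. Wang, A. Lamy, M. Avagyan and J. Wright. Local averaging accurately distills manifold structure from noisy data. arXiv:2506.18761.

[8] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

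[9] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 2013.

[10] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 2012.

[11] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

[12] C. Butucea and A. Tsybakov. Sharp optimality in density deconvolution with dominating bias. *Theory Probab. Appl.*, 2008.

[13] Denoising data with measurement error using a reproducing kernel-based diffusion model. arXiv:2501.00212.

[14] D. Hsu and S. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 2013.

[15] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

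[16] A. Perry, J. Weed, A. Bandeira, P. Rigollet and A. Singer. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.*, 2019.

[17] A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.

[18] Z. Dou, Z. Fan and H. Zhou. Rates of estimation for high-dimensional multireference alignment. *Ann. Statist.*, 2024.

[19] Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

[20] G. Golub and J. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 1969.

[21] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.*, 1996.

[22] C. Lubich. *From Quantum to Classical Molecular Dynamics*. EMS, 2008.

[23] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

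[24] H. Wiseman and G. Milburn. *Quantum Measurement and Control*. Cambridge, 2010.

[25] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[26] R. Douglas. On extremal measures and subspace density. *Michigan Math. J.*, 1964.

## A Technical Proofs

We use the following truncation bound twice. Let $\mathbf w'$ be obtained from $\mathbf w$ by deleting the entries that have an index outside $\{0\}\cup\mathcal J$. For $\|\mathbf s\|\le1$, Cauchy–Schwarz gives
$$|P_{\mathbf w}(\mathbf s)-P_{\mathbf w'}(\mathbf s)|^2\le\|\mathbf w\|^2\big\{(1+\|\mathbf s\|^2)^t-(1+\|\mathbf s_{\mathcal J}\|^2)^t\big\}\le t2^{t-1}\|\mathbf w\|^2\|\mathbf s_{\mathcal J^c}\|^2.\tag{A.1}$$

### A.1 Proofs for the Examples

**Proof of Proposition 3.4.** Constants in this proof may depend on the model. For the untruncated signal, define
$$a_\lambda(f)=\inf_{\mathbf w}\big(\|f-P_{\mathbf w}\|^2+\lambda\|\mathbf w\|^2\big)^{1/2}.$$
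This is a seminorm in $f$ and is increasing in $\lambda$. In each model we check three facts:

- The parametrization is Hölder, which gives the covering bound.
- The energy beyond the first $k$ coefficients is $O(k^{1-2/q})$.
- $a_\lambda(f)\le C\lambda^\theta$ for all $\lambda\le1$ and all $1$-Lipschitz $f$ with $|f|\le1$.

By (A.1) with $\mathcal J=\{1,\dots,p\}$, the last two facts give Assumption 3.3. Scaling changes only the constants.

(a) We have $\|F_\xi-F_{\xi'}\|\le C|\xi-\xi'|^{1/2}$. The edge meets $O(2^j)$ dyadic squares of side $2^{-j}$. The energy beyond the first $4^j$ coefficients is therefore $O(2^{-j})$, which gives $q=4/3$.

Let $r$ be small and $y\in[1/8,7/8]$. Define $D_{l,y}(F)$ as the mean of $F$ over $[x^{(l)},x^{(l)}+r^2]\times[y,y+r]$ minus its mean over $[x^{(l)},x^{(l)}+r^2]\times[y-r,y]$. This linear functional has norm $\sqrt2\,r^{-3/2}$. With $T(u)=(1-|u|)_+$,
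$$D_{l,y}(F_\xi)=a(\xi)\,T\big((y-\xi_l)/r\big)+O(r).\tag{A.2}$$
Hence $\frac3{2r}D_{l,y}(F_\xi)^2$ is within $O(r)$, in $L^1(\mathrm dy)$, of $a(\xi)^2$ times a probability density on $[\xi_l-r,\xi_l+r]$.

Put $G(y)=f(F_y)/a(y)^{2m}$, and extend it to $[1/8,7/8]^m$ by nearest-point projection. It is bounded and $1/2$-Hölder. The polynomial
$$P(F)=\int G(y)\prod_{l=1}^m\frac3{2r}D_{l,y_l}(F)^2\,\mathrm dy$$
has degree $2m$ and coefficient norm $O(r^{-4m})$, and $P(F_\xi)=f(F_\xi)+O(\sqrt r)$. Taking $r=c\lambda^{1/(8m+1)}$ gives $\theta=1/(16m+2)$.

If $b_\xi=b$, then (A.2) holds for $D_{l,y}(F_\xi-b)$ with a remainder supported on $|y-\xi_l|\le2r$. Use the affine factors $r^{-1}D_{l,y_l}(F-b)$ and $G(y)=f(F_y)/a(y)^m$. The same bounds then hold with degree $m$.

(b) The $L^2$ modulus of continuity bounds the energy beyond the first $2^{jm}$ Haar coefficients by $C2^{-2j\alpha}$. Thus $q=2m/(m+2\alpha)$.

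The function $\xi\mapsto f(F_\xi)$ is $\alpha$-Hölder. Convolution with a Jackson kernel approximates it uniformly within $CR^{-\alpha}$ by a trigonometric polynomial with frequencies $|k|_\infty\le R$ and coefficients of modulus at most one. Each character of $\xi$ is a linear functional of $F_\xi$ with norm at most $C(1+|k|)^\beta$. Therefore $a_\lambda(f)\le C(R^{-\alpha}+\sqrt\lambda R^{m+\beta})$, and we may take $\theta=\alpha/(2\alpha+2m+2\beta)$.

(c) The energy bound is immediate. The squared Lipschitz constant of the perturbation is at most $\sum_jj^{-2/q}|k_j|^2$, which has finite mean.

Write $\pi_k=\mathbb P(k_j=k)$ and $M=\lceil\lambda^{-q/2}\rceil$. For fixed $k$, set
$$w_j=\frac{2j^{1/q}}{\varepsilon M\pi_k}e^{-\mathrm i\varphi_j}\mathbf 1\{k_j=k\},\qquad j\le M.$$
The terms $w_j\widetilde F_j(\xi)$ are independent, and each has mean $e^{\mathrm i\langle k,\xi\rangle}/M$. Their total variance, integrated over $\xi$, is at most $C/(\varepsilon^2M\pi_k)$. The same bound holds for $\lambda\mathbb E\|\mathbf w\|^2$.

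Let $R=\lambda^{-\theta}$ with $\theta=q/(6m+14)$, and put $Z_\lambda=\sum_{|k|_\infty\le R}a_\lambda(e^{\mathrm i\langle k,\cdot\rangle})$, where the seminorm is applied to functions of $\xi$. Then
$$\mathbb EZ_\lambda\le C\varepsilon^{-1}R^{(3m+3)/2}\lambda^{q/4}=C\varepsilon^{-1}\lambda^{2\theta}.$$
So the sum of $\lambda^{-\theta}Z_\lambda$ over dyadic $\lambda\le1$ has mean at most $C/\varepsilon$. By Markov's inequality, this sum and $\operatorname{Lip}(\widetilde F)$ are bounded by a constant with probability $1-\eta$. The Jackson approximation gives $a_\lambda(f)\le C\operatorname{Lip}(\widetilde F)/R+Z_\lambda$ simultaneously for all $f$. Monotonicity handles non-dyadic $\lambda$. ∎

### A.2 Proofs for Recovery of the Signal Distribution

By (3.1), we have $K^{t+1}\delta_n\le\lambda$ and $\sqrt\lambda\le\psi_n\le1$.

**Lemma A.1 (Screening and moments).** *With probability at least $1-C\lambda$,*
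$$\sum_{j\notin\mathcal I}\kappa_j\le C\lambda\qquad\text{and}\qquad\|\widehat{\mathbf M}-\mathbf M\|_F\le\lambda.\tag{A.3}$$

*Proof.* Let $r=8/q$ and $\Delta=\max_j|E_j-\sigma^2-\kappa_j|$. Bernstein's inequality and a union bound give $\|\Delta\|_{L^r}\le C\delta_n$. Hence $\Delta\le K^{1/4}\delta_n$, except with probability $CK^{-r/4}\le C\lambda$. Condition on a first half of the sample for which this holds.

Comparing $\mathcal I$ with the $K$ largest true energies gives
$$\sum_{j\notin\mathcal I}\kappa_j\le\Lambda K^{1-2/q}+2K\Delta\le C\lambda .$$
Assumption 3.2 with $k=\lfloor p/2\rfloor$ gives $\min_j\kappa_j\le Cp^{-2/q}$. Therefore $|\hat\sigma^2-\sigma^2|\le CK^{1/4}\delta_n\le C$.

For a monomial $P$ of degree at most $2t+1$, the assumption on the noise moments gives
$$\mathbb E_{\mathbf z}\big(e^{-\hat\sigma^2\nabla^2/2}P\big)(\mathbf s+\mathbf z)=\big(e^{(\sigma^2-\hat\sigma^2)\nabla^2/2}P\big)(\mathbf s)=P(\mathbf s)+O(K^{1/4}\delta_n).$$
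Each summand in Step two of Algorithm 1 has $L^r$ norm at most $C\bar\sigma^{2t+1}$, by Hölder's inequality. By the Marcinkiewicz–Zygmund inequality, each entry of $\widehat{\mathbf M}-\mathbf M$ has $L^r$ norm at most $CK^{1/4}\delta_n$. There are $(K+1)^{2t+1}$ entries, so the Frobenius norm has $L^r$ norm at most $CK^{t+3/4}\delta_n\le CK^{-1/4}\lambda$. Markov's inequality finishes the proof. ∎

The losses in Theorems 3.7 and 3.9 are bounded, so the complement of (A.3) contributes $O(\lambda)$. Through the end of Section A.3, we fix data satisfying (A.3).

Define $\Phi\mathbf w=P_{\mathbf w}(\mathbf s_{\mathcal I})$, an element of the complex space $L^2(\mu)$. Let $X(\mathbf v)$ denote both the function $\langle\mathbf v,\mathbf s_{\mathcal I}\rangle$ and multiplication by it. Put
$$J=\Phi\mathbf W,\qquad Q=I-JJ^*,\qquad\mathbf E(\mathbf v)=\sum_{j\in\mathcal I}v_j(\widehat{\mathbf M}_j-\mathbf M_j).$$
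By (A.3), $\mathbf W^{-2}=\Phi^*\Phi+\mathbf R$ with $\lambda\mathbf I\preceq\mathbf R\preceq3\lambda\mathbf I$. It follows that $\|J\|\le1$, $\|\mathbf W\|\le\lambda^{-1/2}$ and $0\preceq Q\preceq I$. Also
$$\mathbf A(\mathbf v)=J^*X(\mathbf v)J+\mathbf W\mathbf E(\mathbf v)\mathbf W,\qquad\|\mathbf A(\mathbf v)\|\le2\|\mathbf v\|.\tag{A.4}$$

Define the seminorm $[f]=\|Q^{1/2}f\|$. Solving the ridge regression problem shows that
$$[f]^2=\min_{\mathbf w}\{\|f-\Phi\mathbf w\|^2+\mathbf w^*\mathbf R\mathbf w\},\tag{A.5}$$
with minimizer $\mathbf w_f=\mathbf WJ^*f$ and residual $Qf$. In particular,
$$\|Qf\|\le[f]\le\|f\|,\qquad\sqrt\lambda\,\|\mathbf w_f\|\le[f],\qquad|\langle\tilde f,Qf\rangle|\le[\tilde f][f].\tag{A.6}$$
Finally, define a seminorm on directions by
$$N(\mathbf v)=\frac{\|\mathbf E(\mathbf v)\|}{\lambda}+\sup_{\mathcal S}|X(\mathbf v)|+\sup_{\mathbf s,\mathbf s'\in\mathcal S}\frac{|X(\mathbf v)(\mathbf s)-X(\mathbf v)(\mathbf s')|}{\|\mathbf s-\mathbf s'\|+\lambda}.$$
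Clearly $N(\mathbf v)\le3\|\mathbf v\|$. For a random direction, it is much smaller.

**Lemma A.2 (Gaussian directions).** *If $\mathbf g\sim\mathcal N(0,\mathbf I_K)$, then $\|N(\mathbf g)\|_{L^8}\le C\sqrt\ell$.*

*Proof.* The entries of $\mathbf E(\mathbf g)$ are Gaussian with total variance at most $\lambda^2$. So the first term of $N(\mathbf g)$ has bounded $L^8$ norm.

Take a $(\lambda/\sqrt K)$-net of $\mathcal S$ whose cardinality has logarithm $O(\ell)$. Let $Z$ be the maximum of $|X(\mathbf g)(\mathbf u)|$ and $|X(\mathbf g)(\mathbf u)-X(\mathbf g)(\mathbf u')|/\|\mathbf u-\mathbf u'\|$ over net points $\mathbf u$ and pairs $\mathbf u\neq\mathbf u'$. These Gaussian variables have variance at most one, so $\|Z\|_{L^8}\le C\sqrt\ell$. Passing to nearest net points bounds both suprema by $C(Z+\|\mathbf g\|/\sqrt K)$. ∎

**Lemma A.3 (Approximate multiplication).** *For all $\mathbf v,\mathbf v'$,*
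$$[e^{\mathrm iX(\mathbf v)}]\le C(1+N(\mathbf v))\psi_n,\qquad[X(\mathbf v')e^{\mathrm iX(\mathbf v)}]\le CN(\mathbf v')(1+N(\mathbf v))\psi_n.\tag{A.7}$$
*The operator $\mathcal B(\mathbf v)=\mathbf A(\mathbf v)J^*-J^*X(\mathbf v)$ satisfies*
$$\|\mathcal B(\mathbf v)f\|\le N(\mathbf v)[f],\qquad|\langle J^*\tilde f,\mathcal B(\mathbf v)f\rangle|\le\big([X(\mathbf v)\tilde f]+N(\mathbf v)[\tilde f]\big)[f].\tag{A.8}$$

*Proof.* Let $f$ be $1$-Lipschitz with $|f|\le1$. Take $\mathbf w$ from Assumption 3.3 and restrict it to $\mathcal I$. By (A.1) and (A.3), this changes the polynomial by at most $C\sqrt\lambda\|\mathbf w\|$ in $L^2(\mu)$. Thus (A.5) gives $[f]\le C\psi_n$.

Now suppose only that $f$ is real, $|f|\le B$, and $|f(\mathbf s)-f(\mathbf s')|\le B(\|\mathbf s-\mathbf s'\|+\lambda)$ on $\mathcal S$. The function $\mathbf x\mapsto\inf_{\mathbf s\in\mathcal S}\{f(\mathbf s)+B\|\mathbf x-\mathbf s\|\}$, truncated at $\pm B$, is $B$-Lipschitz. It is within $B\lambda$ of $f$ on $\mathcal S$. Hence $[f]\le CB\psi_n$. Applying this to real and imaginary parts gives (A.7).

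By (A.4),
$$\mathcal B(\mathbf v)f=-J^*X(\mathbf v)Qf+\mathbf W\mathbf E(\mathbf v)\mathbf w_f,$$
and consequently
$$\langle J^*\tilde f,\mathcal B(\mathbf v)f\rangle=-\langle X(\mathbf v)\tilde f,Qf\rangle+\langle Q\tilde f,X(\mathbf v)Qf\rangle+\langle\mathbf w_{\tilde f},\mathbf E(\mathbf v)\mathbf w_f\rangle .$$
Both bounds in (A.8) follow from (A.6). ∎

The matrices $\mathbf A_j$ need not commute, even approximately in operator norm. The next lemma shows that they nearly commute on the vectors the algorithms visit.

**Lemma A.4 (Products of exponentials).** *For any $\mathbf v_1,\dots,\mathbf v_m$, put*
$$\mathbf v=\sum_l\mathbf v_l,\qquad\mathsf N=1+\sum_lN(\mathbf v_l),\qquad\mathbf U=e^{\mathrm i\mathbf A(\mathbf v_m)}\cdots e^{\mathrm i\mathbf A(\mathbf v_1)}.$$
*Then, with $C$ independent of $m$,*
$$\|\mathbf U\mathbf e-J^*e^{\mathrm iX(\mathbf v)}\|\le C\mathsf N^2\psi_n,\tag{A.9}$$
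$$|\langle\mathbf e,\mathbf U\mathbf e\rangle-\langle1,e^{\mathrm iX(\mathbf v)}\rangle|\le C\mathsf N^4\psi_n^2.\tag{A.10}$$

*Proof.* Let $\mathbf v(\tau)$, $0\le\tau\le m$, start at zero and have velocity $\mathbf v_l$ on $(l-1,l)$. Let the unitary $\mathbf U_\tau$ solve $\dot{\mathbf U}_\tau=\mathrm i\mathbf A(\dot{\mathbf v})\mathbf U_\tau$ with $\mathbf U_0=\mathbf I$, so that $\mathbf U_m=\mathbf U$. Set
$$f_\tau=e^{\mathrm iX(\mathbf v(\tau))},\qquad\tilde f_\tau=e^{\mathrm iX(\mathbf v(\tau)-\mathbf v)},\qquad\mathbf a_\tau=\mathbf U_\tau^*J^*f_\tau,\qquad\mathbf b_\tau=\mathbf U_\tau^*J^*\tilde f_\tau .$$
Differentiation gives $\dot{\mathbf a}_\tau=-\mathrm i\mathbf U_\tau^*\mathcal B(\dot{\mathbf v})f_\tau$, and likewise for $\mathbf b_\tau$. By Lemma A.3,
$$\int_0^m\big(\|\dot{\mathbf a}_\tau\|+\|\dot{\mathbf b}_\tau\|\big)\mathrm d\tau\le C\mathsf N^2\psi_n,\qquad\int_0^m|\langle\mathbf b_\tau,\dot{\mathbf a}_\tau\rangle|\,\mathrm d\tau\le C\mathsf N^3\psi_n^2.\tag{A.11}$$

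Since $\Phi\mathbf e_0=1$, we have $\sqrt{1+2\lambda}\,\mathbf e=J^*1+\mathbf r$, where $\mathbf r=\mathbf W\mathbf R\mathbf e_0$. This remainder satisfies
$$\|\mathbf r\|\le3\sqrt\lambda,\qquad|\langle\mathbf r,J^*f\rangle|=|\langle\mathbf R\mathbf e_0,\mathbf w_f\rangle|\le3\sqrt\lambda\,[f].\tag{A.12}$$
The left side of (A.9) equals $\|\mathbf e-\mathbf a_m\|$. As $\mathbf a_0=J^*1$, the bound (A.9) follows from (A.11) and (A.12).

For (A.10), note that $\langle J^*1,\mathbf UJ^*1\rangle=\langle\mathbf b_m,\mathbf a_0\rangle$. By (A.11),
$$\langle\mathbf b_m,\mathbf a_m-\mathbf a_0\rangle=\int_0^m\langle\mathbf b_\tau,\dot{\mathbf a}_\tau\rangle\,\mathrm d\tau+\int_0^m\langle\mathbf b_m-\mathbf b_\tau,\dot{\mathbf a}_\tau\rangle\,\mathrm d\tau=O(\mathsf N^4\psi_n^2).$$
By (A.6) and (A.7),
$$\langle\mathbf b_m,\mathbf a_m\rangle=\langle1,f_m\rangle-\langle1,Qf_m\rangle=\langle1,f_m\rangle+O(\mathsf N\psi_n^2).$$

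It remains to replace $J^*1$ by $\mathbf e$. By (A.11), the vectors $\mathbf UJ^*1$ and $\mathbf U^*J^*1$ are within $C\mathsf N^2\psi_n$ of $J^*f_m$ and $J^*\tilde f_0$, respectively. By (A.12), the two cross terms involving $\mathbf r$ are therefore $O(\mathsf N^2\psi_n\sqrt\lambda)$. The term $\langle\mathbf r,\mathbf U\mathbf r\rangle$ and the normalization contribute $O(\lambda)$. Since $\sqrt\lambda\le\psi_n$, this proves (A.10). ∎

**Proof of Proposition 3.6.** Apply (A.10) with $m=1$ and use $N(\mathbf v)\le3\|\mathbf v\|$. ∎

**Proof of Theorem 3.7.** We may assume $\rho\le1$. The final projection cannot increase the distance to $\mu$, so we ignore it. We compare Algorithm 2 with an ideal experiment.

*The ideal experiment.* Draw $\mathbf s\sim\mu$, and observe $\mathbf g_l$ and $y_l=\langle\mathbf g_l,\mathbf s_{\mathcal I}\rangle+\mathcal N(0,\rho^2)$ for $l\le L$. Let $\mathbf b$ be the posterior mean of $\mathbf s_{\mathcal I}$. We claim that
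$$\mathbb E\|\mathbf b-\mathbf s_{\mathcal I}\|^2\le C\rho^2.\tag{A.13}$$

Take a $\lambda^2$-net of the projected support with at most $\Lambda\lambda^{-2d}$ points, and let $\hat{\mathbf u}$ maximize the likelihood over it. Let $\mathbf u$ be the net point nearest to $\mathbf s_{\mathcal I}$. By Pinsker's inequality, replacing $\mathbf s_{\mathcal I}$ by $\mathbf u$ changes the law of the observations by at most $\sqrt L\lambda^2/\rho\le C\lambda$ in total variation.

Under $\mathbf u$, the probability of choosing $\mathbf u'$ is at most the Hellinger affinity
$$\Big(\mathbb Ee^{-\langle\mathbf g_1,\mathbf u-\mathbf u'\rangle^2/(8\rho^2)}\Big)^L=\Big(1+\frac{\|\mathbf u-\mathbf u'\|^2}{4\rho^2}\Big)^{-L/2}.$$
If $\|\mathbf u-\mathbf u'\|\ge3\rho$, this is at most $e^{-L/2}\le\lambda^{2d+1}$. A union bound gives $\mathbb E\|\hat{\mathbf u}-\mathbf s_{\mathcal I}\|^2\le C(\rho^2+\lambda)\le C\rho^2$. The posterior mean does at least as well, which proves (A.13). By (A.3), the law of $\mathbf b$ is within $C\rho$ of $\mu$ in $W_1$.

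*Comparison of the two experiments.* Condition on $\mathbf g_1,\dots,\mathbf g_L$. Let $\chi$ be the square root of the $\mathcal N(0,\rho^2)$ density, and define
$$\Psi(\mathbf y)=\prod_{l=1}^L\chi(y_l-X(\mathbf g_l))\in L^2(\mu),\qquad\widehat\Psi(\mathbf y)=\chi(y_L-\mathbf A(\mathbf g_L))\cdots\chi(y_1-\mathbf A(\mathbf g_1))\mathbf e .$$
In the ideal experiment, $\mathbf y$ has density $\pi=\|\Psi\|^2$, and $\pi\langle\mathbf v,\mathbf b\rangle=\langle\Psi,X(\mathbf v)\Psi\rangle$.

In Algorithm 2, the conditional density of $y_l$ is $\|\chi(y_l-\mathbf A(\mathbf g_l))\mathbf a\|^2$. These densities telescope, so $\mathbf y$ has density $\hat\pi=\|\widehat\Psi\|^2$. The output $\hat{\mathbf b}$ satisfies $\hat\pi\langle\mathbf v,\hat{\mathbf b}\rangle=\langle\widehat\Psi,\mathbf A(\mathbf v)\widehat\Psi\rangle$.

Put $\zeta(\mathbf y)=\|\widehat\Psi-J^*\Psi\|+[\Psi]$. The unitary Fourier transform of $\chi(\cdot-a)$ is $\tilde\chi(\omega)e^{\mathrm i\omega a}$, where $\tilde\chi^2$ is the $\mathcal N(0,1/(4\rho^2))$ density. Apply Plancherel's identity in $\mathbf y$ to $\widehat\Psi-J^*\Psi$ and to $Q^{1/2}\Psi$. Then use (A.7) and (A.9) with $\mathbf v_l=\omega_l\mathbf g_l$. Together with Lemma A.2, this gives
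$$\mathbb E_{\mathbf g}\int\zeta^2\,\mathrm d\mathbf y\le C\psi_n^2\,\mathbb E_{\mathbf g,\omega}\Big(1+\sum_{l=1}^L|\omega_l|N(\mathbf g_l)\Big)^4\le\frac{C\psi_n^2\ell^6}{\rho^4}=C\rho^2.\tag{A.14}$$

We have $\|\Psi\|^2-\|J^*\Psi\|^2=[\Psi]^2$ and
$$\langle J^*\Psi,\mathbf A(\mathbf v)J^*\Psi\rangle-\langle\Psi,X(\mathbf v)\Psi\rangle=\langle J^*\Psi,\mathcal B(\mathbf v)\Psi\rangle-\langle Q\Psi,X(\mathbf v)\Psi\rangle .$$
For unit $\mathbf v$, the right side has modulus at most $4[\Psi]\|\Psi\|$. Using $\|\mathbf A(\mathbf v)\|\le2$ and taking the supremum over unit $\mathbf v$, we obtain
$$|\hat\pi-\pi|+\|\hat\pi\hat{\mathbf b}-\pi\mathbf b\|\le C\zeta\,(\|\widehat\Psi\|+\|\Psi\|).$$

Finally, let $f$ be $1$-Lipschitz with $f(0)=0$. Since $\|\mathbf b\|\le1$,
$$|\hat\pi f(\hat{\mathbf b})-\pi f(\mathbf b)|\le\|\hat\pi\hat{\mathbf b}-\pi\mathbf b\|+2|\hat\pi-\pi|.$$
Integrate over $\mathbf y$ and $\mathbf g$. By Cauchy–Schwarz, (A.14) and Kantorovich duality, the laws of $\hat{\mathbf b}$ and $\mathbf b$ are within $C\rho$ in $W_1$. Hence $W_1(\hat\mu,\mu)\le C\rho=C\ell\psi_n^{1/3}$. ∎

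### A.3 Proofs for Spectral Convergence

**Proof of Theorem 3.9.** We may assume $\ell\psi_n\le1$. Let $\mathbf v\sim\mathcal N(0,(2/\mathsf h)\mathbf I_K)$, and put
$$f_{\mathbf v}=e^{\mathrm iX(\mathbf v)},\qquad\mathbf a_{\mathbf v}=e^{\mathrm i\mathbf A(\mathbf v)}\mathbf e,\qquad\mathcal K_{\mathcal I}=\mathbb Ef_{\mathbf v}f_{\mathbf v}^*,\qquad\overline{\mathbf K}=\mathbb E\mathbf a_{\mathbf v}\mathbf a_{\mathbf v}^* .$$
The operator $\mathcal K_{\mathcal I}$ has kernel $\exp(-\|\mathbf s_{\mathcal I}-\mathbf s'_{\mathcal I}\|^2/\mathsf h)$. By symmetry, $\overline{\mathbf K}$ is real. The summands in (2.1) have Frobenius norm one, so $\mathbb E\|\widehat{\mathbf K}-\overline{\mathbf K}\|\le n^{-1/2}\le\lambda$.

*Eigenvalues.* The nonzero eigenvalues of $\mathcal K_{\mathcal I}$ and $\overline{\mathbf K}$ are those of the Gram kernels $\langle f_{\mathbf v},f_{\mathbf v'}\rangle$ and $\langle\mathbf a_{\mathbf v},\mathbf a_{\mathbf v'}\rangle$, acting on $L^2$ of the law of $\mathbf v$. Apply (A.10) to the pair $(\mathbf v',-\mathbf v)$, and then Lemma A.2. The two Gram operators differ by at most $C\ell^2\psi_n^2$ in Hilbert–Schmidt norm. Weyl's inequality gives the same bound for their eigenvalues.

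To compare $\mathcal K_{\mathcal I}$ with $\mathcal K$, let $m$ be multiplication by $\exp(-\|\mathbf s_{\mathcal I^c}\|^2/\mathsf h)$. The kernel $\exp(2\langle\mathbf s_{\mathcal I^c},\mathbf s'_{\mathcal I^c}\rangle/\mathsf h)-1$ is positive semidefinite. By the Schur product theorem, so is $\mathcal K-m\mathcal K_{\mathcal I}m$, and its trace is $\int(1-m^2)\,\mathrm d\mu\le C\lambda$.

The operator $m\mathcal K_{\mathcal I}m$ has the same nonzero eigenvalues as $\mathcal K_{\mathcal I}^{1/2}m^2\mathcal K_{\mathcal I}^{1/2}$. The latter differs from $\mathcal K_{\mathcal I}$ by a positive semidefinite operator of trace $\int(1-m^2)\,\mathrm d\mu$. The eigenvalues of $\mathcal K$ and $\mathcal K_{\mathcal I}$ thus differ by at most $C\lambda\le C\psi_n^2$. This proves the first claim.

*Eigenfunctions.* Comparing kernels gives $\|\mathcal K-\mathcal K_{\mathcal I}\|\le C\sqrt\lambda$. Moreover,
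$$\|\overline{\mathbf K}-J^*\mathcal K_{\mathcal I}J\|\le2\mathbb E\|\mathbf a_{\mathbf v}-J^*f_{\mathbf v}\|\le C\ell\psi_n,\qquad\|Q\mathcal K_{\mathcal I}\|\le\mathbb E[f_{\mathbf v}]\le C\ell\psi_n .$$
Hence the quantity
$$\eta=\|\widehat{\mathbf K}-J^*\mathcal KJ\|+\|Q\mathcal K\|+\sup_j|\hat\gamma_j-\gamma_j|$$
has mean at most $C\ell\psi_n$. Since $g_i\le\gamma_i$, we have $\|Q\phi_i\|\le\eta/g_i$. Also
$$(\widehat{\mathbf K}-\gamma_i)J^*\phi_i=(\widehat{\mathbf K}-J^*\mathcal KJ)J^*\phi_i-J^*\mathcal KQ\phi_i$$
has norm at most $\eta$.

Suppose $\eta\le g_i/2$. Then $\hat\gamma_i>0$, and every other eigenvalue of $\widehat{\mathbf K}$ is at least $g_i/2$ away from $\gamma_i$. The component of $J^*\phi_i$ orthogonal to $\mathbf u_i$ therefore has norm at most $2\eta/g_i$. Moreover, $1-\eta/g_i\le\|J^*\phi_i\|^2\le1$. So $\|\mathbf u_i\mp J^*\phi_i\|\le C\eta/g_i$ for one choice of sign. Apply $J$, and use $J\mathbf u_i=\hat\phi_i$ and $JJ^*\phi_i=\phi_i-Q\phi_i$. This gives $\|\hat\phi_i\mp\phi_i\|\le C\eta/g_i$.

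If $\eta>g_i/2$, the truncated loss is at most $2\eta/g_i$. Taking expectations completes the proof. ∎

### A.4 Proofs for the Lower Bounds

The following moment comparison is standard; compare [15].

**Lemma A.5.** *Let $\mu,\nu$ be supported in the ball of radius $2$, let $\mu$ be centered, and let $\sigma\ge1$. Denote by $\mathbf D_j$ the difference of their $j$th moment tensors. Then*
$$\chi^2\big(\nu*\mathcal N(0,\sigma^2\mathbf I)\,\big\|\,\mu*\mathcal N(0,\sigma^2\mathbf I)\big)\le e^2\sum_{j\ge1}\frac{\|\mathbf D_j\|_F^2}{\sigma^{2j}j!}.$$

*Proof.* Let $p_\mu,p_\nu$ be the two densities and let $\varphi$ be the noise density. Jensen's inequality gives $p_\mu\ge e^{-2}\varphi$. A Gaussian integral gives
$$\int\frac{(p_\nu-p_\mu)^2}{\varphi}=\iint e^{\langle\mathbf s,\mathbf s'\rangle/\sigma^2}(\nu-\mu)(\mathrm d\mathbf s)\,(\nu-\mu)(\mathrm d\mathbf s').$$
Expanding the exponential proves the claim. ∎

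**Proof of Theorem 3.11.** We use Le Cam's method. If two sample laws, or mixtures of sample laws, have $\chi^2$ divergence at most one, the minimax risk is at least a constant times the separation of the parameters. A divergence of at most $1/(2n)$ per observation suffices.

*(a), the term involving $\log p$.* Let $a^2=\min\{1,\sigma^2\sqrt{\log p/n}\}$. Compare the point mass at zero with the uniform law on $\pm a$ times the $j$th basis vector, where $j$ is uniformly distributed. These laws belong to $\mathcal P$, by affine interpolation. The divergence of the mixed sample law from pure noise is
$$p^{-1}\{\cosh(a^2/\sigma^2)^n-1\}\le p^{-1}e^{na^4/(2\sigma^4)}\le1 .$$
The separation is $a$ in $W_1$ and $(1-e^{-4a^2/\mathsf h})/2$ in $\gamma_2$. Both are at least $ca^2$.

*(a), the term involving $\sigma^{2t+1}$.* Let $\mathbf T_b$ be the symmetric tridiagonal matrix of size $t+1$ with off-diagonal entries $1/4$ and diagonal $(0,\dots,0,b)$. Let $\nu_b$ be its spectral measure at the first basis vector, placed on one coordinate axis. It has $t+1$ distinct atoms with positive weights, all analytic in $b\in\mathbb R$. For $|b|\le1/2$, the atoms lie in $[-1,1]$ and are uniformly separated. Lagrange interpolation shows that these $\nu_b$ belong to $\mathcal P$.

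The $j$th moment of $\nu_b$ is $(\mathbf T_b^j)_{11}$. It does not depend on $b$ for $j\le2t$, it equals $4^{-2t}b$ for $j=2t+1$, and it is $j$-Lipschitz in $b\in[-1/2,1/2]$. On this interval, $W_1(\nu_b,\nu_{b'})\ge c|b-b'|$. By Lemma A.5, the divergence per observation is at most $C(b-b')^2\sigma^{-4t-2}$.

The product $\gamma_1\cdots\gamma_{t+1}$ is the determinant of the kernel matrix at the atoms times the product of the weights. It is positive and analytic in $b$. It tends to zero as $b\to\infty$, because one atom escapes to infinity while the second moment stays fixed. Its derivative is therefore nonzero at some $b_0\in(0,1/4)$. All eigenvalues lie in $[0,1]$, so the spectral separation is at least $c|b-b_0|$ for $b$ near $b_0$. Choose $b-b_0=c\min\{1,\sigma^{2t+1}/\sqrt n\}$.

*(b).* Let $\lambda_0=c_0\sigma^3/\sqrt n$ with $c_0$ small, and put $\eta=\lambda_0^{2\theta}$ and $\beta^2=\lambda_0/\eta$. Both $\eta$ and $\beta$ tend to zero with $c_0$. For $b\in[2,3]$, let $\nu_b$ and $\nu_b'$ be the spectral measures of
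$$\mathbf T=\begin{pmatrix}0&1&0\\1&0&\sqrt\eta\\0&\sqrt\eta&b\end{pmatrix}$$
at the first and third basis vectors. The first four moments of $\nu_b$ are $0,1,0,1+\eta$. The matrix $\mathbf T^2-\mathbf I$ maps the first basis vector to $\sqrt\eta$ times the third, so $(u^2-1)^2\nu_b=\eta\nu_b'$. Define the centered signal
$$\mathbf s(u)=\tfrac1{20}\big(u,\ \beta(u^2-1),\ 0,\dots,0\big),\qquad u\sim\nu_b .$$

The three atoms are near $-1$, $1$ and $b$. On them, any function bounded by one equals $a_0+a_1u+a_2(u^2-1)$ with bounded $a_j$. For $\lambda\ge\lambda_0$, dropping the last term costs $O(\eta+\lambda)$ in Assumption 3.3. For $\lambda\le\lambda_0$, keeping it costs $O(\lambda/\beta^2)$. Both costs are $O(\lambda^{2\theta})$, so these laws belong to $\mathcal P$.

The first two moment tensors of $\mathbf s$ do not depend on $b$, and the third varies by $O(\beta^2\eta)=O(\lambda_0)$. Lemma A.5 bounds the divergence per observation by $C(\lambda_0^2\sigma^{-6}+\sigma^{-8})\le1/(2n)$.

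For smooth $G$, Hermite interpolation at $\pm1$ gives
$$\int G\,\mathrm d\nu_b=\frac{G(1)+G(-1)}2+\eta\int G[1,1,-1,-1,u]\,\nu_b'(\mathrm du),$$
where the brackets denote a divided difference. Also, $\nu_b'$ tends to the point mass at $b$ as $\eta\to0$. Apply the formula in both variables of
$$\sum_i\gamma_i^2=\iint e^{-2\|\mathbf s(u)-\mathbf s(u')\|^2/\mathsf h}\,\nu_b(\mathrm du)\,\nu_b(\mathrm du').$$
As $c_0\to0$, we obtain
$$\sum_i\gamma_i^2=C_0+2\eta\,G_0[1,1,-1,-1,b]+o(\eta),\qquad G_0(u)=\frac12\sum_\pm e^{-(u\pm1)^2/(200\mathsf h)},$$
with $C_0$ independent of $b$. The function $G_0$ is not a quartic polynomial on $[2,3]$, so the divided difference is not constant there. Two fixed values of $b$ thus separate $\sum_i\gamma_i^2$ by $c\eta$. The eigenvalues sum to one, so the spectral separation is also at least $c\eta$.

*(c).* By the Hahn–Banach theorem, there is a nonzero $f\in L^\infty(\mu)$ with $|f|\le1/2$ that is orthogonal to all polynomials of degree at most $t$. Then $\nu=(1+f)\mu$ is a probability measure with the same moments as $\mu$ up to order $t$. Project both laws onto the first $p$ coordinates and subtract their common mean. Lemma A.5 bounds the divergence per observation by $C\sigma^{-2t-2}$. Additivity of the Kullback–Leibler divergence and Pinsker's inequality give the claim. ∎
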